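# A short proof of uniform ergodicity for the multidimensional Kohonen algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of Sadeghi's theorem that the Kohonen algorithm with constant learning rate, in a data space of dimension at least two, converges in total variation at a uniform geometric rate. Adding two trajectories on perpendicular lines shows that one fixed configuration with distinct weights can be approached from everywhere. A Vandermonde matrix shows that this configuration has a small neighborhood. Doeblin's condition follows, with no use of T-chains, irreducibility measures or periods. The proof covers every initial state, as well as neighborhood functions without zeros.

**AMS subject classification.** Primary 60J05; Secondary 92B20.

**Key words and phrases.** Kohonen algorithm, Doeblin's condition, small set, uniform ergodicity.

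## 1 Introduction

Kohonen's self-organizing map [7] is a rule for fitting a finite network of neurons to a stream of data. Each neuron $i\in I=\{1,\dots,N\}$ carries a weight $X_i$ in a data space $Q\subset\mathbb R^d$. Independent stimuli $v^1,v^2,\dots$ are drawn from a distribution $\mu$. The winner $i^*$ at time $t$ is the neuron whose weight is nearest to $v^t$ in the Euclidean norm $|\cdot|$, with ties going to the lowest index. The weights then become

$$X_i^{t}=X_i^{t-1}+\epsilon f_{i^*i}\,(v^t-X_i^{t-1}),\qquad i\in I. \tag{1}$$

Here $\epsilon\in(0,1)$ is a constant learning rate and $f:I\times I\to[0,1]$ is the neighborhood function. We assume the following throughout.

**(A1)** $d\ge2$, the set $Q$ is bounded, convex and Borel, $\mu$ has a Lebesgue density, and the support $S\subset Q$ of $\mu$ has an interior point.

**(A2)** $f_{kk}>0$ and $f_{kk}>f_{ki}$ for all $k$ and all $i\ne k$.

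**(A3)** At least one of the following holds.

- (a) The network is connected: for every nonempty $J\subsetneq I$ there are $k\in J$ and $j\notin J$ with $f_{kj}>0$.
- (b) $S=Q$.

Early rigorous work concerned $d=1$. There Cottrell and Fort [5] and Bouton and Pagès [2] studied convergence in distribution on the absorbing sets of ordered states. In higher dimension, Bouton and Pagès [3] proved uniform ergodicity for the algorithm without neighbors, under a convexity assumption on the support. The survey [6] describes these results. General neighborhood functions were treated by Sadeghi [10, 11], whose main theorem asserts uniform ergodicity on

$$D_2=\{x\in Q^N:\ \text{there is } k \text{ with } x_k\ne x_j \text{ for all } j\neq k\}.$$

We know of no other proof in this generality. Our comparisons refer to the report [10]; we have not seen the text of the journal version [11].

Assumptions (A1) and (A2) are those of [10], where they appear in Sections 1 and 3.2, Lemma 8 and Proposition 3. Assumption (A3) secures a point taken for granted in the proof of [10, Proposition 1(i)], namely that all weights can be drawn to one place. The theorem is false without some such condition (Remark 1), and our proof also works in every other case in which that proposition is true (Remark 2). We do not need the hypothesis of [10, Proposition 1(ii)], which requires $f$ to have zeros and so excludes Gaussian neighborhood functions.

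The argument of [10] constructs a continuous component, proves irreducibility and aperiodicity, and invokes the theory of T-chains to make compact sets small. It must then deal with the noncompactness of $D_2$. Our aim is to obtain Doeblin's condition directly.

**Methodology.** We choose the stimuli ourselves and require each choice to work however ties are broken. This makes the argument stable under perturbation, although (1) is discontinuous. We gather the weights near a point, spread them along a very short segment, and then spread them in a perpendicular direction with prescribed winners. From the resulting configuration we produce a density.

Gathering the weights, separating the winner by (A2), and writing the dynamics as an affine map for fixed winners are ideas found in [10]. Combining an attracting state with a rank condition is the control-theoretic method of Meyn and Caines [8]; see also [9, Chapter 7] and Chotard and Auger [4]. The operator $R$ in Section 3.2 is the usual predecessor operator of reachability games, and the convolution in Section 3.3 is the standard device for spread-out distributions [1, Chapter VII]. No theorem from these works is used to prove Theorem 1. The step we believe to be new is the addition of perpendicular trajectories in Proposition 2.

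## 2 Preliminaries

Let $P^t(x,A)$ denote the transition probabilities of a Markov chain on a space $K$, and let $\|\sigma\|=\sup_{|g|\le1}|\int g\,d\sigma|$ be the total variation norm. A set $G$ is *small* if there are $m\ge1$ and a nonzero measure $\nu_m$ with $P^m(x,\cdot)\ge\nu_m$ for all $x\in G$. We then also call $G$ *$\nu_m$-small*. The chain is *uniformly ergodic* if $\sup_x\|P^t(x,\cdot)-\pi\|\to0$ for an invariant probability $\pi$.

We use Doeblin's condition in its strong form, that the whole space is small. Its classical consequence is the following.

**Lemma 1.** *Suppose that $P^m(x,\cdot)\ge\nu$ for all $x\in K$, where $\beta=\nu(K)\in(0,1)$. Then there is a unique invariant probability $\pi$, and*
$$\|P^t(x,\cdot)-\pi\|\le2(1-\beta)^{\lfloor t/m\rfloor}\qquad\text{for all }x,t.$$

**Proof.** The kernel $P^m-\nu$ is nonnegative and has mass $1-\beta$. If $\sigma$ is a difference of two probabilities, then
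$$\|\sigma P^m\|=\|\sigma(P^m-\nu)\|\le(1-\beta)\|\sigma\|.$$
By the contraction principle, $P^m$ fixes exactly one probability $\pi$. It also fixes $\pi P$, so $\pi P=\pi$. The bound follows by iteration, since $P$ does not increase the norm. □

We also use two facts from analysis. A surjective linear map between Euclidean spaces takes a finite measure with a density to a measure with a density. The convolution of a bounded measurable function with an integrable function is continuous.

## 3 Basic properties of the algorithm

We run the chain on the compact space $K=\overline Q^{\,N}$, with its relative topology. The rule (1) commutes with translations, so we may assume that $B_{2\rho}\subset S$ for some $\rho>0$. Here $B_r\subset\mathbb R^d$ is the open ball of radius $r$ about the origin.

The update with winner $k$ is the map

$$F_k(x,v)_i=(1-\epsilon f_{ki})\,x_i+\epsilon f_{ki}\,v,\qquad i\in I.$$

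It is linear in the pair $(x,v)$. Any convex set containing $x_i$ and $v$ also contains $F_k(x,v)_i$.

Call $k$ *nearest* at $(x,v)$ if $|x_k-v|\le|x_i-v|$ for all $i$. If $v$ is close enough to $x_k$, then every nearest neuron has weight $x_k$. This is what we mean by "$v$ is close to $x_k$". The set of *successors* is

$$\Phi(x,v)=\{F_k(x,v):\ k\text{ is nearest at }(x,v)\}.$$

It contains the state actually produced by the algorithm.

A *word* is a finite sequence of neurons. A *path* with word $k_1\cdots k_n$ consists of states $x^0,\dots,x^n\in K$ and stimuli $v^1,\dots,v^n\in S$ such that $k_t$ is nearest at $(x^{t-1},v^t)$ and $x^t=F_{k_t}(x^{t-1},v^t)$. The path is *strict* if $k_t$ is the only nearest neuron at each step.

Let $\#x$ be the number of different points among $x_1,\dots,x_N$, and put $D_1=\{x\in K:\#x=N\}$. Neuron $k$ is *isolated* in $x$ if $x_k\ne x_j$ for all $j\neq k$.

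### 3.1 Separation of the weights

**Lemma 2.** *Fix $x\in K$. All but finitely many $v$ have the following property. For every $k$, neuron $k$ is isolated in $y=F_k(x,v)$, and $y_i\ne y_j$ whenever $x_i\ne x_j$. In particular $\#y\ge\#x$, with strict inequality if $k$ is not isolated in $x$.*

We call such $v$ *generic* for $x$.

**Proof.** We have
$$y_i-y_j=(1-\epsilon f_{ki})x_i-(1-\epsilon f_{kj})x_j+\epsilon(f_{ki}-f_{kj})v .$$
If $f_{ki}\ne f_{kj}$, this vanishes for only one $v$. By (A2), this case includes $i=k\ne j$. If $f_{ki}=f_{kj}$, it is a positive multiple of $x_i-x_j$. □

**Lemma 3.** *Let $L\subset S$ be a segment of positive length, and let $x\in L^N$.*

*(i) There is $v\in L$ such that every $y\in\Phi(x,v)$ lies in $L^N$ and satisfies $\#y\ge\min(\#x+1,N)$.*

*(ii) If $x\in D_1$, then every word is the word of a strict path from $x$ with stimuli in $L$.*

**Proof.** Given $k$, take a generic $v\in L$ close to $x_k$. All successors lie in $L^N$ by convexity.

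If $x\notin D_1$, choose $k$ not isolated. Then no nearest neuron is isolated, and Lemma 2 gives (i).

If $x\in D_1$, choose $k$ at will. It is the only nearest neuron, and the successor lies in $D_1\cap L^N$. This gives (i) in the remaining case, and (ii) by iteration. □

### 3.2 A uniformly reachable configuration

For $G\subset K$ put

$$R(G)=\{x\in K:\ \Phi(x,v)\subset G\text{ for some }v\in S\}.$$

The operator $R$ preserves inclusions. Its iterate $R^n(G)$ consists of the states that can be steered into $G$ in exactly $n$ steps, however ties are broken.

**Lemma 4.** *If $G$ is open, then $R^n(G)$ is open, and each of its points has a neighborhood on which $P^n(\cdot,G)$ is bounded away from zero.*

**Proof.** This is clear for $n=0$. Assume it for $n$, and let $\Phi(x,v)\subset R^n(G)$ with $v\in S$. The finite set $\Phi(x,v)$ has an open neighborhood $O\subset R^n(G)$ on which $P^n(\cdot,G)\ge\delta$ for some $\delta>0$.

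A neuron that is not nearest at $(x,v)$ is not nearest at nearby pairs, and each $F_k$ is continuous. Hence there are open neighborhoods $U$ of $x$ and $U'$ of $v$ such that $\Phi(y,u)\subset O$ for all $y\in U$ and $u\in U'\cap S$. Thus $U\subset R^{n+1}(G)$, and $P^{n+1}(\cdot,G)\ge\mu(U')\delta>0$ on $U$. □

**Proposition 1.** *For every $r\in(0,\rho]$ there is $n$ with $R^n(B_r^N)=K$.*

**Proof.** The stimulus $0$ shows that $B_r^N\subset R(B_r^N)$. So the open sets $R^n(B_r^N)$ increase with $n$, and by compactness it suffices to show that they cover $K$.

Suppose that the complement $Z$ of their union is nonempty. It is compact and disjoint from $B_r^N$. Moreover,

$$\Phi(x,v)\cap Z\ne\emptyset\qquad\text{for all }x\in Z,\ v\in S, \tag{2}$$

since otherwise the finite set $\Phi(x,v)$ would lie in one $R^n(B_r^N)$, and $x$ in the next. So from a state of $Z$, any sequence of stimuli in $S$ can be followed by a path in $Z$.

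*Case (a).* Let $J(x)=\{i:x_i\in B_r\}$. Choose $x\in Z$ with $|J(x)|$ maximal and, subject to this, with $\#x$ maximal. Put $J=J(x)$, so that $J\ne I$. A stimulus in $B_r$ removes no weight from $B_r$. Hence $J(\cdot)=J$ along every path in $Z$ that starts at $x$ and has stimuli in $B_r$.

Each use of the stimulus $0$ multiplies $\min_i|x_i|$ by at most $\max_k(1-\epsilon f_{kk})<1$. Repeating it shows that $J\neq\emptyset$. By connectedness there are $k\in J$ and $j\notin J$ with $f_{kj}>0$. Neuron $k$ is isolated in $x$, because otherwise a generic stimulus in $B_r$ close to $x_k$ would give a successor in $Z$ with larger $\#$.

Now start from $x$ and repeat the stimulus $x_k$. The weight of $k$ stays fixed, and each difference $x_i-x_k$ is multiplied at every step by $1-\epsilon f_{ki}>0$. So $k$ remains the only nearest neuron, and the path stays in $Z$ by (2). The weight of $j$ converges to $x_k$ and therefore enters $B_r$, a contradiction.

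*Case (b).* Choose $x\in Z$ minimizing $s=\max_i|x_i|$ and, subject to this, the number of indices attaining the maximum. Then $s>0$. Take $k$ with $|x_k|=s$, and a stimulus $v=\theta x_k\in S$ close to $x_k$, with $0<\theta<1$. Since $|v|<s$, in any successor each weight is either unchanged or of norm less than $s$. The winner had norm $s$ and now has smaller norm. The successor given by (2) therefore contradicts the choice of $x$. □

The next proposition is the only place where $d\ge2$ is used.

**Proposition 2.** *There is a state $z\in D_1$, with all its weights on a segment in $S$, such that every open neighborhood $G$ of $z$ satisfies $\inf_{x\in K}P^n(x,G)>0$ for some $n$.*

**Proof.** Let $e_1,e_2$ be orthogonal unit vectors, and put $V=\{se_2:|s|<\rho\}$. By Lemma 3(i) there is a path $(y^t,u^t)$ of length $N$, with stimuli in $V$, from $y^0=\mathbf 0=(0,\dots,0)$ to a state $z\in D_1\cap V^N$. Fix this path, and let $k_1\cdots k_N$ be its word. It may contain ties, which we shall resolve in the direction $e_1$.

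Given $G$, choose $\eta\in(0,\rho]$ so that $H=\{se_1:|s|<\eta\}$ satisfies $z+H^N\subset G$. Let $x\in D_1\cap H^N$. By Lemma 3(ii) there is a strict path $(x^t,v^t)$ from $x$ with stimuli in $H$ and with the same word $k_1\cdots k_N$.

Add the two paths. The stimuli $v^t+u^t$ lie in $B_{2\rho}\subset S$, and by linearity
$$x^t+y^t=F_{k_t}(x^{t-1}+y^{t-1},\,v^t+u^t).$$
By orthogonality,

$$|x_i^{t-1}+y_i^{t-1}-v^t-u^t|^2=|x_i^{t-1}-v^t|^2+|y_i^{t-1}-u^t|^2. \tag{3}$$

The index $i=k_t$ is the unique minimizer of the first term on the right, and it is a minimizer of the second. The sum is therefore a strict path. It starts at $x$ and ends in $z+H^N\subset G$. This proves
$$D_1\cap H^N\subset R^N(G).$$

Applying Lemma 3(i) $N$ times on $H$ now gives
$$\mathbf 0\in R^N(D_1\cap H^N)\subset R^{2N}(G).$$
The last set is open, so it contains $B_r^N$ for some $r\in(0,\rho]$. By Proposition 1, $R^n(G)=K$ for some $n$. Lemma 4 and the compactness of $K$ finish the proof. □

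### 3.3 A small neighborhood

**Proposition 3.** *The state $z$ has an open neighborhood that is a small set.*

**Proof.** We first find a word along which the stimuli control all coordinates. For a positive integer $p$ put
$$\lambda_i=\prod_{k=1}^N(1-\epsilon f_{ki})^{p^k}\in(0,1).$$
For $i\ne j$, the difference $\log\lambda_i-\log\lambda_j$ is a polynomial in $p$, and its coefficient of $p^i$ is nonzero by (A2). We can therefore fix $p$ so that $\lambda_1,\dots,\lambda_N$ are distinct.

Let $w$ be a word containing each $k$ exactly $p^k$ times. Composing the maps $F_k$ along $w$ with a constant stimulus $u$, regardless of which neurons are nearest, sends $x_i$ to $\lambda_ix_i+(1-\lambda_i)u$.

Let $W$ consist of $N$ copies of $w$, and let $q$ be its length. The composition along $W$ with arbitrary stimuli $\xi\in(\mathbb R^d)^q$ has the form
$$x\mapsto\Lambda x+M\xi,$$
where $(\Lambda x)_i=\lambda_i^Nx_i$ and $M$ is linear. If $\xi$ equals $u_l$ throughout the $l$-th copy of $w$, then

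$$(M\xi)_i=(1-\lambda_i)\sum_{l=1}^N\lambda_i^{N-l}u_l .$$

The Vandermonde matrix $(\lambda_i^{N-l})$ is invertible. Hence $M$, and also $\Lambda M$, maps onto $(\mathbb R^d)^N$.

By Lemma 3(ii) there is a strict path from $z$ with word $WW$. Denote its stimuli by $(\xi_1^0,\xi_2^0)\in S^q\times S^q$. Strictness amounts to finitely many strict inequalities between continuous functions of the initial state and the stimuli. So there are open neighborhoods $G$ of $z$, $O_1$ of $\xi_1^0$ and $O_2$ of $\xi_2^0$ on which the winners remain the same. When $X^0=x\in G$ and the first $2q$ stimuli form a pair $(\xi_1,\xi_2)\in O_1\times O_2$, we thus have

$$X^{2q}=\Lambda^2x+\Lambda M\xi_1+M\xi_2 .$$

The restrictions of $\mu^{\otimes q}$ to $O_1$ and $O_2$ are nonzero. Their images under $\Lambda M$ and $M$, respectively, have densities $h_1$ and $h_2$. The function $h=\min(h_1,1)*h_2$ is continuous and nonnegative, and has positive integral. Since $\xi_1$ and $\xi_2$ are independent,

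$$P^{2q}(x,A)\ge\int_A h(y-\Lambda^2x)\,dy$$

for all $x\in G$ and all Borel sets $A\subset(\mathbb R^d)^N$.

Choose $y_0$ with $h(y_0-\Lambda^2z)>0$. After shrinking $G$, continuity gives $c>0$ and a ball $\Delta$ about $y_0$ such that $h(y-\Lambda^2x)\ge c$ for $x\in G$ and $y\in\Delta$. Hence $P^{2q}(x,A)\ge c\,\mathrm{Leb}(A\cap\Delta)$ for all $x\in G$. □

## 4 Main results

The first theorem is [10, Theorem 1], extended from $D_2$ to all initial states.

**Theorem 1.** *Assume (A1)–(A3). The set $D_2$ is absorbing, the chain has a unique invariant probability $\pi$, and $\pi(D_2)=1$. Moreover:*

*(i) The chain is uniformly ergodic on $K$, and in particular on $D_2$.*

*(ii) There are $C<\infty$ and $\kappa\in(0,1)$ such that $\|P^t(x,\cdot)-\pi\|\le C\kappa^t$ for all $x\in K$ and $t\geq0$.*

*(iii) The sets $K$ and $D_2$ are $\nu_m$-small for some $m$ and some measure $\nu_m$ carried by $D_2$, and for all large $t$,*
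$$\sup_{x\in K}\|P^t(x,\cdot)-\pi\|<(1-\nu_m(D_2))^{t/m}.$$

**Proof.** Proposition 3 gives an open set $G\ni z$ and a nonzero measure $\nu'$ with $P^{2q}(y,\cdot)\ge\nu'$ for $y\in G$. Proposition 2 gives $n$ and $\delta\in(0,1)$ with $P^n(x,G)\ge\delta$ for $x\in K$. With $m=n+2q$ and $\nu=\delta\nu'$, we obtain

$$P^m(x,\cdot)\ge\nu\qquad\text{for all }x\in K. \tag{4}$$

Put $\beta=\nu(K)\in(0,1)$. Lemma 1 yields $\pi$ and (ii), with $\kappa=(1-\beta)^{1/m}$ and $C=2/(1-\beta)$.

By convexity the chain never leaves $Q^N$ once there. By Lemma 2 the winner is almost surely isolated after each step. Hence $D_2$ is absorbing. Taking $x\in D_2$ in (4) and in (ii) shows that $\nu$ and $\pi$ are carried by $D_2$, and (i) follows.

For (iii) take $\nu_m=\nu/2$, and note that $C(1-\beta)^{t/m}<(1-\beta/2)^{t/m}$ for large $t$. □

The sample path results of [10] now follow as they do there, from [9, Theorem 17.0.1]. That theorem gives conclusion (i) below for every positive Harris recurrent chain, and conclusions (ii)–(iv) if the chain is also uniformly ergodic. Write $\Sigma_t(g)=\sum_{s=1}^tg(X^s)$ and $\bar g=g-\pi(g)$.

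**Theorem 2.** *Assume (A1)–(A3), and let $g$ be measurable. The following hold for every initial state.*

*(i) If $\pi(|g|)<\infty$, then $\Sigma_t(g)/t\to\pi(g)$ almost surely.*

*(ii) If $|g|\le1$, then*
$$\gamma_g^2=E_\pi[\bar g(X^0)^2]+2\sum_{s\ge1}E_\pi[\bar g(X^0)\bar g(X^s)]$$
*exists in $[0,\infty)$ and equals $\lim_t t^{-1}E_\pi[\Sigma_t(\bar g)^2]$.*

*(iii) If $|g|\le1$ and $\gamma_g^2=0$, then $\Sigma_t(\bar g)/\sqrt t\to0$ almost surely.*

*(iv) If $|g|\le1$ and $\gamma_g^2>0$, then $\Sigma_t(\bar g)/\sqrt{t\gamma_g^2}$ converges in law to a standard normal variable. Almost surely, $\Sigma_t(\bar g)/\sqrt{2\gamma_g^2t\log\log t}$ has upper limit $1$ and lower limit $-1$.*

**Proof.** Only Harris recurrence remains to be checked. If $\pi(A)>0$, Theorem 1(ii) gives $t\ge1$ with $P^t(x,A)\ge\pi(A)/2$ for all $x$. By the Markov property, $A$ is then visited infinitely often almost surely from every state. □

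In [10], part (iii) is misprinted with $\Sigma_t(g)^2$ in place of $\Sigma_t(\bar g)$, as $g\equiv1$ shows.

The following remarks complete the comparison with [10]. They are not needed for the proofs above.

**Remark 1.** Assumption (A3) cannot simply be deleted. Let $N=2$, $f_{11}=f_{22}=1$ and $f_{12}=f_{21}=0$. Let $\mu$ be uniform on the union of two closed unit balls $S_1,S_2$ whose centers are at distance $10$, and let $Q$ be their convex hull. Every hypothesis written in [10] holds, including that of its Proposition 1(ii). Yet $S_1\times S_2$ and $S_2\times S_1$ are disjoint absorbing subsets of $D_2$, so the chain is not uniformly ergodic.

**Remark 2.** Assumption (A3) can be replaced by the requirement that each $B_r^N$ be reached with positive probability from every $x\in K$. This is the assertion of [10, Proposition 1(i)] for the single target $\mathbf 0$ and the data space $\overline Q$.

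Only Proposition 1 used (A3). In its proof, choose $x\in Z$ with $\#x$ maximal. Almost every stimulus is generic and is not equidistant from two different points among the $x_i$. For such a stimulus all nearest neurons have the same weight. By (2), Lemma 2 and maximality, one of them is isolated, so it is the only one. The next state therefore lies in $Z$ and again has maximal $\#$. By induction the chain started at $x$ almost surely never leaves $Z$, which contradicts the requirement.

**Remark 3.** The density in Proposition 3 cannot be replaced by the one-step continuity asserted in [10, Lemmas 4 and 5], which fails for general Borel sets. Let $N\ge2$ and $x\in D_1$. The set $A=K\cap\bigcup_kF_k(x,\mathbb R^d)$ is Lebesgue null, and $P(x,A)=1$. Each $F_k(\cdot,v)$ is an affine bijection, so Fubini's theorem gives $P(y,A)=0$ for almost every $y$. Thus $P(\cdot,A)$ is not lower semicontinuous at $x$.

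## 5 Conclusion

The proof rests on four observations.

1. The winner has a larger gain than any other neuron. This separates coinciding weights and makes the numbers $\lambda_i$ distinct.

2. A steering strategy that succeeds for every resolution of ties also succeeds after a small perturbation. Compactness then gives one time and one lower bound for all initial states, so periodicity never has to be examined.

3. When the weights are distinct points of a segment in $S$, the winners can be prescribed. By (3), an arbitrarily short segment thereby decides all ties of a motion perpendicular to it. This is the role of the second dimension.

4. For fixed winners the algorithm is linear, and along a suitable word it has full rank in the stimuli. Running that word twice gives a continuous lower bound for the transition law, without any regularity of the density of $\mu$.

As in [10], the constants come from compactness, and we obtain no numerical estimate of the rate.

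## References

[1] Asmussen, S. (2003). *Applied Probability and Queues*, 2nd ed. Springer.

[2] Bouton, C. and Pagès, G. (1994). Convergence in distribution of the one-dimensional Kohonen algorithm when the stimuli are not uniform. *Adv. Appl. Probab.* **26**, 80–103.

[3] Bouton, C. and Pagès, G. (1997). About the multidimensional competitive learning vector quantization algorithm with constant gain. *Ann. Appl. Probab.* **7**, 679–710.

[4] Chotard, A. and Auger, A. (2019). Verifiable conditions for the irreducibility and aperiodicity of Markov chains by analyzing underlying deterministic models. *Bernoulli* **25**, 112–147. arXiv:1508.01644.

[5] Cottrell, M. and Fort, J.-C. (1987). Étude d'un processus d'auto-organisation. *Ann. Inst. H. Poincaré* **23**, 1–20.

[6] Cottrell, M., Fort, J.-C. and Pagès, G. (1998). Theoretical aspects of the SOM algorithm. *Neurocomputing* **21**, 119–138. arXiv:0704.1696.

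[7] Kohonen, T. (1982). Self-organized formation of topologically correct feature maps. *Biol. Cybern.* **43**, 59–69.

[8] Meyn, S. P. and Caines, P. E. (1991). Asymptotic behavior of stochastic systems possessing Markovian realizations. *SIAM J. Control Optim.* **29**, 535–561.

[9] Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability*. Springer.

[10] Sadeghi, A. A. (1999). Convergence in distribution of the multidimensional Kohonen algorithm. Berichte der Arbeitsgruppe Technomathematik 196, Universität Kaiserslautern.

[11] Sadeghi, A. A. (2001). Convergence in distribution of the multi-dimensional Kohonen algorithm. *J. Appl. Probab.* **38**, 136–151.
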